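# A Simple Algorithm for the Bicriteria Minimum-Cost Circulation Problem

Claude

*Autonomous unpublished manuscript*

## Foreword

The bicriteria minimum-cost circulation problem asks for a circulation that minimizes the larger of two affine costs. Suppose that the graph has $n$ vertices and $m$ edges, none of them parallel, and that each cost has a minimum on its own. Katoh proved that the problem can then be solved in strongly polynomial time $O(\min\{n^6\log^3 n,\ n^4(m+n\log n)\log^5 n\})$. This paper gives a short proof of his theorem by reducing the problem to $O(m\log n)$ ordinary minimum-cost circulation problems on the given network. With the subroutine that Katoh used, the running time is $O(mn^2(m+n\log n)\log^2 n)$, which is below his bound.

## 1. Introduction

In the reference point approach to multicriteria decision making, the user names a desired level and a tolerable level for each objective. The system then seeks a decision whose worst objective, measured on these scales, is as good as possible. Every exchange with the user thus requires minimizing a maximum of scaled and shifted objectives. Katoh [7] studied this task for two linear objectives on a network.

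Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices and $m\ge1$ edges. A *circulation* is a vector in $R^E$ whose inflow equals its outflow at every vertex. Let $X$ be the set of circulations $x$ with $a(e)\le x(e)\le b(e)$ for all $e\in E$, where the bounds are integers or infinite. Given integer cost vectors $c_1,c_2$ and reals $\alpha_1,\alpha_2>0$ and $\beta_1,\beta_2$, put

$$f_i(x)=c_i\cdot x,\qquad g_i(x)=\alpha_if_i(x)+\beta_i,\qquad i=1,2 .$$

The *bicriteria minimum-cost circulation problem* is

$$\text{BMCP:}\quad \underset{x\in X}{\text{minimize}}\ \max\{g_1(x),g_2(x)\}. \tag{1}$$

Throughout, as in [7], edges are ordered pairs of vertices, so that $m\le n^2$, and each of $f_1,f_2$ attains its minimum on $X$. Time counts arithmetic operations and comparisons. An algorithm is *strongly polynomial* if this count is polynomial in $n$ and $m$ and, on rational input, all numbers produced have size polynomial in the input size.

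The main theorem of [7] is that BMCP has a strongly polynomial algorithm with running time

$$O(\min\{n^6\log^3 n,\ n^4(m+n\log n)\log^5 n\}). \tag{2}$$

Its proof runs the algorithm of Galil and Tardos [3] with an unknown multiplier, by Megiddo's parametric search [8], and uses a lower bound on the spacing of the breakpoints of the parametric cost. To reach (2), it locates the places where that algorithm compares costs and substitutes two parallel shortest path algorithms there, following [9].

Holzhauser, Krumke and Thielen [5] treat the closely related budget-constrained flow problem, also by parametric search. Their bounds, restated in [6, Theorem 2], involve $O(m\log^3m\log\log m)$ or more minimum-cost flow computations. Plain binary search on the multiplier [6] is simpler, but only weakly polynomial.

The proof given here simulates no algorithm, uses no parallel computation and needs no analysis of breakpoints. It relies on three textbook facts about circulations and on a single-objective solver, used as a black box. Two binary searches make the flow on one more edge the same for all multipliers still under consideration, and this can happen at most $m$ times.

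The ingredients are not new. Normalizing and rounding the costs in order to fix an edge is the idea of Tardos [11], and Lemma 4 is her argument, in the cycle form used by Goldberg and Tarjan [4]. Settling a batch of comparisons by one binary search (Lemma 2) is due to Megiddo [9]. Lemma 1 is the usual weighted-sum argument, which also appears in [7]. What appears to be new is the observation that Tardos's normalization and rounding take only two such batches, so that the solver never has to be opened.

Section 2 collects the basic facts. Section 3 shows how to fix one edge, and Section 4 completes the proof. Section 5 gives two extensions, which the proof does not need.

## 2. Basic Concepts and Properties

For $0\le\lambda\le1$ put $w_\lambda=(1-\lambda)c_1+\lambda c_2$, and let $X^*(\lambda)$ be the set of optimal solutions of

$$P(\lambda):\quad \underset{x\in X}{\text{minimize}}\ w_\lambda\cdot x .$$

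This linear program is feasible and bounded below, so $X^*(\lambda)$ is nonempty. A *call* is the computation of an arbitrary member of $X^*(\lambda)$. The algorithm of Galil and Tardos [3] is strongly polynomial and finds a minimum-cost circulation, when one exists, in $O(n^2(m+n\log n)\log n)$ time.

By a *cycle* we mean a simple cycle of $G$, edge directions being ignored, together with a sense of traversal. We identify it with the circulation that is $+1$ on its forward edges, $-1$ on its backward edges and $0$ elsewhere. A cycle has at most $n$ edges. The following facts are standard [1].

**(a) Flow decomposition.** Let $x,z\in X$ and $x(e)\ne z(e)$. Then there is a cycle $D$ through $e$, using only edges on which $x$ and $z$ differ, such that $x+\delta D\in X$ and $z-\delta D\in X$ for some $\delta>0$.

**(b) Fundamental cycles.** Let $T$ be a maximal forest in $F\subseteq E$. For $e\in F\setminus T$ let $C_e$ be the cycle in $T\cup\{e\}$ with $C_e(e)=1$. Every circulation $u$ that vanishes outside $F$ equals $\sum_{e\in F\setminus T}u(e)C_e$. In particular, every cycle in $F$ is a sum of at most $n$ of the cycles $\pm C_e$.

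**(c) Reduced costs.** Let $x$ minimize $w\cdot x$ over $X$. In $O(nm)$ time, the Bellman–Ford algorithm on the residual graph finds reduced costs $\bar w(u,v)=w(u,v)+\pi(u)-\pi(v)$ such that $\bar w(e)\ge0$ if $x(e)<b(e)$, and $\bar w(e)\le0$ if $x(e)>a(e)$. Every cycle $D$ satisfies $w\cdot D=\bar w\cdot D$. If $x+\delta D\in X$ for some $\delta>0$, then every term $\bar w(e)D(e)$ of this sum is nonnegative.

Put $h=g_1-g_2$. A *bracket* is a quadruple $(l,r,x,y)$ with

$$0\le l<r\le1,\qquad x\in X^*(l),\qquad y\in X^*(r),\qquad h(x)<0\le h(y).$$

It is *tied* if $w_\lambda\cdot x=w_\lambda\cdot y$ holds for $\lambda=l$ or for $\lambda=r$.

**Lemma 1.** If $(l,r,x,y)$ is a tied bracket, then

$$x^*=\frac{h(y)\,x-h(x)\,y}{h(y)-h(x)} \tag{3}$$

is optimal to BMCP.

*Proof.* Let the tie occur at $\lambda$. One of $x,y$ lies in $X^*(\lambda)$, so both do, and so does their convex combination $x^*$. Since $h$ is affine, $h(x^*)=0$, that is, $g_1(x^*)=g_2(x^*)$. A better solution $z$ would therefore have $f_i(z)<f_i(x^*)$ for both $i$. This gives $w_\lambda\cdot z<w_\lambda\cdot x^*$, which is impossible. □

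**Lemma 2.** Let a bracket and $N\ge2$ affine functions of $\lambda$ be given. With $O(\log N)$ calls and $O((N+m)\log N)$ further operations, we can find a bracket whose interval lies in the old one and on which none of the functions takes both a positive and a negative value.

*Proof.* Sort the zeros of the nonconstant functions. As long as some of them lie strictly between $l$ and $r$, take a median $\lambda$ of those and compute $z\in X^*(\lambda)$. Replace $(l,x)$ by $(\lambda,z)$ if $h(z)<0$, and replace $(r,y)$ by $(\lambda,z)$ otherwise. The result is again a bracket, and the number of zeros strictly inside it is at least halved. □

We call this operation *narrowing* the bracket for the given functions.

## 3. The Outline of the Algorithm

The algorithm keeps a bracket $(l,r,x,y)$ and a set $F\subseteq E$ with the following property.

> **(I)** Every $z\in X^*(\lambda)$ with $l\le\lambda\le r$ agrees with $x$ on all edges outside $F$.

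Property (I) holds for $F=E$. Narrowing preserves it, because the new $x$ is one of these $z$. It also implies that $F$ contains a cycle, since otherwise (b) would give $y=x$, whereas $h(x)\ne h(y)$.

One round of the algorithm either produces a tied bracket or removes an edge from $F$. Choose a maximal forest in $F$, and let $\mathcal C$ be the set of the cycles $\pm C_e$ of (b). First narrow the bracket for the functions

$$w_\lambda\cdot A-w_\lambda\cdot B,\qquad A,B\in\mathcal C. \tag{4}$$

Choose $C\in\mathcal C$ of largest cost at the midpoint of the new interval, and write $\varphi(\lambda)=w_\lambda\cdot C$. Then, with $K=n^2+1$, narrow the bracket for the functions

$$K\,w_\lambda\cdot A-j\,\varphi(\lambda),\qquad A\in\mathcal C,\quad j=-K,\dots,K. \tag{5}$$

In the next two lemmas, $(l,r,x,y)$ is the resulting bracket, and it is assumed not to be tied. The first lemma says that the costs, divided by $\varphi$, are now almost independent of $\lambda$.

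**Lemma 3.** For all $\lambda\in[l,r]$ and $A\in\mathcal C$, we have $\varphi(\lambda)>0$ and

$$\left|\frac{w_l\cdot A}{\varphi(l)}-\frac{w_\lambda\cdot A}{\varphi(\lambda)}\right|\le\frac1K . \tag{6}$$

*Proof.* On the interval left by the first narrowing, the affine function $\varphi(\lambda)-w_\lambda\cdot A$ does not change sign and is nonnegative at the midpoint. Hence it is nonnegative throughout. As $\mathcal C=-\mathcal C$, we get $|w_\lambda\cdot A|\le\varphi(\lambda)$ on $[l,r]$.

If $\varphi(l)=0$, then $w_l\cdot A=0$ for all $A\in\mathcal C$. By (I) and (b) this gives $w_l\cdot(y-x)=0$, a tie. So $\varphi(l)>0$, likewise $\varphi(r)>0$, and hence $\varphi>0$ on $[l,r]$.

The ratio $(w_\lambda\cdot A)/\varphi(\lambda)$ therefore stays in $[-1,1]$. By the second narrowing, no multiple of $1/K$ lies strictly between two of its values on $[l,r]$. This proves (6). □

**Lemma 4.** Let $\bar w$ be the reduced costs of (c) for $x$ and $w_l$, and let $e$ be an edge of $C$ with $|\bar w(e)|$ largest. Then (I) holds with $F\setminus\{e\}$ in place of $F$.

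*Proof.* Since $\varphi(l)=\bar w\cdot C$, we have $|\bar w(e)|\ge\varphi(l)/n$. Suppose that $z(e)\ne x(e)$ for some $z\in X^*(\lambda)$ with $\lambda\in[l,r]$, and take the cycle $D$ of (a). It lies in $F$ by (I).

Because $z-\delta D\in X$ and $z$ is optimal, $w_\lambda\cdot D\le0$. Because $x+\delta D\in X$, fact (c) gives $w_l\cdot D\ge|\bar w(e)|\ge\varphi(l)/n$. On the other hand, $D$ is a sum of at most $n$ members of $\mathcal C$ by (b), and (6) applies to each of them. Thus

$$\frac1n\ \le\ \frac{w_l\cdot D}{\varphi(l)}-\frac{w_\lambda\cdot D}{\varphi(\lambda)}\ \le\ \frac nK\ <\ \frac1n ,$$

a contradiction. □

## 4. Description and Analysis of the Algorithm

**Procedure FIXEDGES**

*Input:* An instance of BMCP.

*Output:* An optimal solution.

**Step 0:** [Start]. Compute $x\in X^*(0)$ and $y\in X^*(1)$. If $h(x)\ge0$, output $x$ and stop. If $h(y)<0$, output $y$ and stop. Otherwise take the bracket $(0,1,x,y)$ and $F=E$.

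**Step 1:** [Normalize]. Form $\mathcal C$, narrow the bracket for (4), and choose $C$.

**Step 2:** [Round]. Narrow the bracket for (5).

**Step 3:** [Test]. If the bracket is tied, output $x^*$ of (3) and stop.

**Step 4:** [Fix an edge]. Remove the edge $e$ of Lemma 4 from $F$, and go to Step 1. □

*Correctness.* If Step 0 outputs $x$, then $x$ minimizes $g_1$ and its objective value in (1) is $g_1(x)$, so it is optimal. The same holds for $y$ and $g_2$. An output in Step 3 is optimal by Lemma 1. By Lemma 4, property (I) holds at the start of every round, so $F$ is never empty. Each pass through Step 4 removes an edge from $F$, so the procedure stops within $m$ rounds.

*Running time.* The set $\mathcal C$ has at most $2m$ members. These cycles, their costs under $c_1$ and $c_2$, and the reduced costs in Step 4 take $O(nm)$ time. As $m\le n^2$, each of the lists (4) and (5) has $O(mn^2)$ members. By Lemma 2, a round takes $O(\log n)$ calls and $O(mn^2\log n)$ further operations.

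*Size of the numbers.* Let $\gamma=1+\max_{i,e}|c_i(e)|$. Every function in (4) or (5) has the form $(1-\lambda)p+\lambda q$, with integers $p,q$ of absolute value at most $2Kn\gamma$. So in every round, each tested $\lambda$ is a ratio of integers with $O(\log(n\gamma))$ bits. Each call is therefore made on the original network, with costs that become integers of $O(\log(n\gamma))$ bits once the denominator is cleared. Only $F$, the tested values $l,r$ and the circulations $x,y$ returned by calls pass from one round to the next. Hence all numbers have polynomial size, provided that the solver is strongly polynomial.

This proves the following theorem.

**Theorem 1.** Let $G$ have no parallel edges, and let $f_1$ and $f_2$ attain their minima on $X$. Then Procedure FIXEDGES solves BMCP with $O(m\log n)$ minimum-cost circulation computations and $O(m^2n^2\log n)$ further operations.

If the calls are made with the algorithm of [3], the total time is

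$$O(mn^2(m+n\log n)\log^2n). \tag{7}$$

Since $m\le n^2$, this is both $O(n^4(m+n\log n)\log^2n)$ and $O(n^6\log^2n)$. We have obtained Katoh's theorem, with a smaller bound.

**Theorem 2.** Under the assumptions of Theorem 1, BMCP is solved by a strongly polynomial algorithm in time (7), and hence in time

$$O(\min\{n^6\log^3 n,\ n^4(m+n\log n)\log^5 n\}).$$

## 5. Extensions

Consider first the problem of minimizing $f_1(x)$ subject to $x\in X$ and $f_2(x)\le d$, studied by Brucker [2] and in [5, 7]. Run the procedure with $h=d-f_2$. In Step 0, $h(x)\ge0$ means that $x$ is optimal, and $h(y)<0$ means that the problem is infeasible.

Lemmas 2–4 do not depend on the form of $h$. So in the remaining case the procedure reaches a tie at some $\lambda$, and (3) gives $x^*\in X^*(\lambda)$ with $f_2(x^*)=d$. Here $\lambda<1$, since $f_2(x)\ne f_2(y)$. Every feasible $z$ satisfies

$$(1-\lambda)\,(f_1(z)-f_1(x^*))\ \ge\ \lambda\,(d-f_2(z))\ \ge\ 0,$$

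so $x^*$ is optimal.

**Theorem 3.** Under the assumptions of Theorem 1, the minimum-cost circulation problem with the additional constraint $f_2(x)\le d$ can be solved, or shown to be infeasible, within the bounds of Theorems 1 and 2.

Finally, the time can be reduced on sparse graphs. Delete isolated vertices, so that $n\le2m$, and perform the test of Step 3 after Step 1 as well. If there is no tie at that point, then $\varphi>0$ on $[l,r]$, as in the proof of Lemma 3.

The vector $\rho(\lambda)$ with coordinates $\rho_A(\lambda)=(w_\lambda\cdot A)/\varphi(\lambda)$ is then a convex combination of $\rho(l)$ and $\rho(r)$. Hence a cycle $A$ that maximizes $|\rho_A(r)-\rho_A(l)|$ has the largest variation on every subinterval, and (6) still holds if (5) is listed for this $A$ alone. The further operations in Theorem 1 drop to $O(m^3\log n)$. Orlin's strongly polynomial algorithm [10] performs a call in $O(m(m+n\log n)\log n)$ time, which gives the last result.

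**Theorem 4.** Under the assumptions of Theorem 1, both problems can be solved in strongly polynomial time $O(m^2(m+n\log n)\log^2n)$.
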